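# Instance-Adaptive and Polynomial-Time Feasibility Tests for Linear Programs with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gangrade, Gopalan, Saligrama and Scott showed that the feasibility of $m$ unknown linear constraints in $\mathbb R^d$ can be tested with error $\delta$ from $\widetilde O((d^2+d\log(m/\delta))/\Gamma^2)$ bandit observations on average, where $\Gamma$ is the feasibility margin. This bound sees the constraints only through $\Gamma$, and their test solves an NP-hard program in each round. We improve the theorem in both respects. On any compact domain, we give a test whose cost bound is never worse, depends on the size of the set of nearly feasible actions, and has an instance-specific coefficient on $\log(1/\delta)$. On convex domains, we give a polynomial-time test with exponential tails that needs only a linear optimisation oracle. Up to an iterated logarithm, it uses $O((d^2+\log(m/\delta))/\Gamma^2)$ samples on feasible instances. Matching lower bounds determine the minimax cost of oracle-efficient testing under each hypothesis.

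## 1 Introduction

Methods for constrained bandits presuppose that some action meets all the constraints. Gangrade et al. (2024) asked what it costs to check this. A tester plays actions $x\in\mathcal X\subset\mathbb R^d$, observes $Ax$ in noise for an unknown $A\in\mathbb R^{m\times d}$, and must determine the sign of $\Gamma=\max_{x}\min_i(Ax)^i$. Their main theorem states that an optimistic test, EOGT, errs with probability at most $\delta$ and has a stopping time satisfying
$$\mathbb E[\tau]=\widetilde O\left(\frac{d^2+d\log(m/\delta)}{\Gamma^2}\right).\tag{1}$$

They leave several questions open. The bound does not reflect the structure of the instance. The selection rule is NP-hard, and the relaxation they implement enumerates $(2d)^m$ matrices per round. Their variant with exponential tails raises $d^2$ to $d^3$.

**Our contributions** address these questions. Iterated logarithms are omitted in this summary.

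- **Adaptation to the instance (Theorem 4).** On every compact domain we bound the cost by a localised search term, which is free of $\delta$, plus $H_A\log(1/\delta)$ for an instance-specific $H_A$. The bound is never worse than (1). For nondegenerate programs on the ball, with any number of constraints, the leading term as $\Gamma\to0$ is only $\log(m/\delta)/\Gamma^2$.
- **Efficient testing (Theorem 8).** On convex domains, a polynomial-time test costs $O((d^2+\log(m/\delta))/\Gamma^2)$ on feasible instances. Under both hypotheses, $d\log m$ becomes $\log m$, the tails are exponential, and $d^2$ improves to $d\log(2K)$ for polytopes with few vertices $K$.
- **Lower bounds (§4).** The coefficient $H_A$ has a matching instance-wise lower bound. For oracle budgets $Q$ between polynomial and exponential, the minimax costs on feasible and infeasible instances are respectively
$$\Theta\left(\frac{d^2+\log(m/\delta)}{\Gamma^2}\right)\quad\text{and}\quad\Theta\left(\frac{d^2+\log m+d^2\log(1/\delta)/\log Q}{\Gamma^2}\right).$$

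### 1.1 Related Work

**Feasibility testing.** Kaufmann et al. (2018) and Degenne and Koolen (2019) treat finitely many arms as $\delta\to0$, where the two hypotheses already have different costs. Das et al. (2027) identify safe optimal policies, but assume a strictly feasible point. To our knowledge, (1) is the best published finite-$\delta$ bound for general $\mathcal X$ and $m$.

**Value estimation.** For $m=1$ and a given accuracy $\varepsilon$, Maiti et al. (2026) characterise nonadaptive identification through a Gaussian width, and estimate the value on the ball with $O(d\log(1/\delta)/\varepsilon^2)$ samples. Meisami (2026) gives $O((d^2+d\log(1/\delta))/\varepsilon^2)$ for every domain, and shows that the cube needs $\Omega(d^2/(\varepsilon^2\log d))$. Applying the general estimators row by row retains the term $d\log(m/\delta)$ and does not adapt to $A$.

**Pure exploration.** Our first test combines elimination with optimal designs (Soare et al., 2014; Fiez et al., 2019) and the search-then-verify principle of Karnin (2016).

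**Online learning and oracles.** Our second test plays exponential weights (Freund and Schapire, 1999) against the random-playout form of follow-the-perturbed-leader (Rakhlin et al., 2012). Gopalan (2027) and Wei (2026) obtain oracle-efficient regret bounds for a single objective. Gopalan also avoids logarithms by comparing the noise with a Gaussian under convex functions. Our block search and our hard domains adapt ideas used by Brieden et al. (2001) for approximating diameters.

## 2 Definitions and Problem Statement

*Notation.* Superscripts index rows and coordinates, and $\|x\|_W^2=x^\top Wx$. The symbols $C,c$ denote positive universal constants that may change between occurrences. We write $\mathrm{kl}$ for the Bernoulli relative entropy.

**Setting.** The domain $\mathcal X$ is compact and spans $\mathbb R^d$. Playing $x_t\in\mathcal X$ returns $S_t=Ax_t+\zeta_t$. Put $f(x)=\min_i(Ax)^i$ and $\Gamma=\max_{\mathcal X}f$. The hypotheses are $\mathcal H_{\mathsf F}:\Gamma\ge0$ and $\mathcal H_{\mathsf I}:\Gamma<0$. Tests do not know $\Gamma$.

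**Definition 1.** A test is *reliable* if, on every instance, it stops with the wrong decision with probability at most $\delta$.

**Assumption 2.** We have $|(Ax)^i|\le1$ for all $x\in\mathcal X$ and all $i$. Given the past, the current action and the tester's randomness so far, $\mathbb E e^{s\zeta_t^i}\le e^{s^2/2}$ for all $s\in\mathbb R$ and all $i$.

This is implied by the conditions of Gangrade et al., which are $\|x\|\le1$, $\|A^i\|\le1$ and jointly subGaussian noise. By Jensen's inequality, $\pi^\top\zeta_t$ is conditionally $1$-subGaussian for any probability vector $\pi$ chosen before round $t$. Constraints $Ax\ge\alpha$ with $\alpha\in[-1,1]^m$ are covered by appending a constant coordinate and halving the scores.

Throughout, $\delta\le1/2$, and cost bounds assume $\Gamma\ne0$. Define
$$\Lambda=\log\log\frac{16d\log(3m)}{|\Gamma|},\qquad \ell=\log\frac1\delta+\Lambda,\qquad \ell_a=\log\frac{2a^2}{\delta}.$$
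Note that $\Lambda\ge1$ and $\sum_{a\ge1}e^{-\ell_a}\le\delta$.

An **oracle test** learns about a convex $\mathcal X$ only through calls $\theta\mapsto\mathsf O(\theta)\in\arg\max_{x\in\mathcal X}\theta^\top x$. Running time counts these calls, random draws and real arithmetic operations.

## 3 Feasibility Tests Based on One-Sided Certificates

### 3.1 Motivation

The boundary of EOGT contains a regret bound that must hold with probability $1-\delta$ for all rows. This is the source of the product $d\log(m/\delta)$.

Reliability needs less. To avoid wrongly declaring infeasibility, it suffices to control the noise at one feasible point. To avoid wrongly declaring feasibility, it suffices to control one violated constraint, or one violated mixture of constraints. The tester need not know these witnesses. Uniform estimates and regret bounds are then needed only to show that the test stops, so their confidence level need not depend on $\delta$.

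### 3.2 Background on Designs and Least Squares

A *design* is a finitely supported distribution $\lambda$ on $\mathcal X$ for which $V(\lambda)=\mathbb E_{z\sim\lambda}zz^\top$ is invertible. Kiefer and Wolfowitz (1960) show that some design has $\max_{\mathcal X}\|x\|^2_{V(\lambda)^{-1}}=d$.

By Carathéodory's theorem, any $V(\lambda)$ is realised on at most $2d^2$ points. Rounding up therefore gives, for each $N>0$, a list of at most $N+2d^2$ actions whose Gram matrix $\sum_t x_tx_t^\top$ dominates $NV(\lambda)$.

**Lemma 3.** *Play a list fixed in advance, with invertible Gram matrix $W$, and let $\hat A$ be the least squares estimate. For fixed $i$, $x$ and $u>0$, each of the three events*
$$\pm(\hat A^i-A^i)x>\sqrt{2u}\,\|x\|_{W^{-1}},\qquad \|\hat A^i-A^i\|_W^2>4(d+u)$$
*has probability at most $e^{-u}$.*

This standard fact is proved in §A.

### 3.3 The Localise-and-Verify Test

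**Algorithm 1 (LVT).** Run attempts $a=1,2,\dots$, each on fresh data. Abandon attempt $a$ if it would need more than $2^a$ samples, or if its verification yields no decision.

*Localisation.* Set $\mathcal Z_0=\mathcal X$. For $j=1,2,\dots$, with $r_j=2^{-j}$ and $u_j=\log(48mj^2)$:

1. Pick $y_j\in\mathcal Z_{j-1}$. Play a shortest list whose Gram matrix $W$ is invertible and satisfies
$$\|y_j\|_{W^{-1}}^2\le\frac{r_j^2}{8u_j},\qquad\max_{x\in\mathcal Z_{j-1}}\|x-y_j\|_{W^{-1}}^2\le\frac{r_j^2}{16(d+u_j)}.\tag2$$
Let $\hat A_j$ be the resulting estimate, and let $\hat f_j(x)=\min_i(\hat A_jx)^i$.
2. If some $\hat x\in\mathcal Z_{j-1}$ has $\hat f_j(\hat x)\ge3r_j$, go to Verification F.
3. Set $\mathcal Z_j=\{x\in\mathcal Z_{j-1}:\hat f_j(x)\ge-3r_j\}$. For each removed $x$, record $r(x)=r_j$ and a row $i(x)$ attaining $\hat f_j(x)$. If $\mathcal Z_j$ is empty, go to Verification I.

*Verification F.* Play $\hat x$ for $\lceil2(\ell_a+\log(8m))/r_j^2\rceil$ rounds. Output $\mathcal H_{\mathsf F}$ if all $m$ sample means exceed $r_j$.

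*Verification I.* Replay all the localisation lists, together with a shortest additional list such that the total Gram matrix satisfies
$$\|x\|_{W^{-1}}^2\le r(x)^2/(2\ell_a)\quad\text{for all }x\in\mathcal X.\tag3$$
Compute $\hat A$ from these new samples. Output $\mathcal H_{\mathsf I}$ if $(\hat Ax)^{i(x)}<-r(x)$ for all $x\in\mathcal X$.

#### 3.3.1 Analysis of Reliability

Condition on everything before the verification of attempt $a$.

If $\Gamma<0$, some row has negative mean at $\hat x$. Its sample mean exceeds $r_j$ with probability at most $e^{-\ell_a}$.

If $\Gamma\ge0$, fix a feasible $x^*$. An error requires $((\hat A-A)x^*)^{i(x^*)}<-r(x^*)$. By (3) and Lemma 3, this has probability at most $e^{-\ell_a}$.

Summing over $a$ proves reliability. The argument uses neither the success of localisation nor the boundedness of $A$.

#### 3.3.2 Control on Stopping Time

For $r\ge|\Gamma|$, let $\mathcal X_r=\{x\in\mathcal X:f(x)\ge-r\}$ be the set of nearly feasible actions. Define its *local dimension* $d_A(r)$ and the *search complexity* $G_A$ by
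$$d_A(r)=\inf_\lambda\max_{x,y\in\mathcal X_r}\|x-y\|^2_{V(\lambda)^{-1}},\qquad G_A=\sum_{\substack{r\in\{4,2,1,1/2,\dots\}\\ r\ge|\Gamma|}}\frac{d_A(r)}{r^2}.$$
The *verification complexity* is
$$H_A=\frac1{\Gamma^{2}}\ \text{ if }\Gamma>0,\qquad H_A=\inf_\lambda\max_{x\in\mathcal X}\frac{\|x\|^2_{V(\lambda)^{-1}}}{f(x)^2}\ \text{ if }\Gamma<0.$$
The next two results are proved in §B.

**Theorem 4.** *On every compact domain, LVT is reliable, and*
$$\mathbb E[\tau]\le C\left(H_A\,\ell+G_A(d+\log m+\Lambda)+\frac{\log m+\Lambda}{\Gamma^2}+d^2\log\frac2{|\Gamma|}\right).$$

**Implications.** The Kiefer–Wolfowitz design gives $G_A\le6d/\Gamma^2$ and $H_A\le d/\Gamma^2$. The bound is therefore always $O((d^2+d\log(m/\delta)+d\Lambda)/\Gamma^2)$, which is (1) without its logarithmic factors. On feasible instances, the coefficient of $\log(1/\delta)$ also loses its factor of $d$. The gain is larger when few actions are nearly feasible.

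**Corollary 5.** *Consider $Ax\ge\alpha$ over the unit ball, with $\|A^i\|\le1$ and $|\alpha^i|\le1$. Let $\pi^*$ minimise $\|A^\top\pi\|-\pi^\top\alpha$ over probability vectors, and suppose $\mu=\|A^\top\pi^*\|>0$. Under either hypothesis, LVT satisfies*
$$\mathbb E[\tau]\le C\left(\frac{\log m+\ell}{\Gamma^2}+\frac{d(d+\log m+\ell)}{\mu|\Gamma|}\right).$$

For example, the feasible instances simulated by Gangrade et al. have $\mu=1/\sqrt2$. At fixed $\delta$, the guarantee on them falls from $\widetilde O(d^2/\Gamma^2)$ to $\widetilde O(1/\Gamma^2+d^2/\Gamma)$.

### 3.4 Computation, Tail Behaviour, and the Primal–Dual Test

LVT need not be computationally efficient. We now assume that $\mathcal X$ is convex. Let $K\le\infty$ be its number of extreme points, and put $D=\min\{d,2\log(2K)\}$. For a design with matrix $V$, and $g\sim\mathcal N(0,I_d)$, write
$$w=\mathbb E\max_{x\in\mathcal X}|g^\top V^{-1/2}x|,\qquad\rho^2=\max\Big\{4d,\ \max_{x\in\mathcal X}\|x\|^2_{V^{-1}}\Big\}.$$

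**Lemma 6.** *Fix $k\in\{1,\dots,d\}$ and let $\kappa=6d\lceil d/k\rceil$. A randomised procedure using no samples and at most $C9^kd^2\log(2d)$ oracle calls returns a design such that:*

1. *always, $\|z\|^2_{V^{-1}}\le4d$ on its support, $\rho^2\le\kappa$, and $w^2\le\kappa D$;*
2. *with probability at least $1-e^{-d}$, $w^2\le CdD$.*

Let $h(\theta)=\max_{x\in\mathcal X}\theta^\top x$ and $\mathscr B_n(v,u)=4\sqrt{vnu}+vu$.

**Algorithm 2 (PDT).** Compute $\lambda$ and $V$ by Lemma 6. For $a=1,2,\dots$, start a fresh epoch with $n=2^a$, $\beta=\sqrt{\log(2m)/n}$ and $\Theta_0=0$. For $t=1,\dots,n$:

1. Form the probability vector $\pi_t^i\propto\exp(-\beta\sum_{s<t}S_s^i)$.
2. Draw $P_t=100\sum_{s=t+1}^n\gamma_sV^{-1}z_s'$, using new independent $\gamma_s\sim\mathcal N(0,1)$ and $z_s'\sim\lambda$ at each step.
3. Play $x_t=\mathsf O(\Theta_{t-1}+P_t)$ and observe $S_t$.
4. Play an independent $z_t\sim\lambda$ and observe $S_t'$. Set $Y_t=\pi_t^\top S_t'$, $\hat\theta_t=Y_tV^{-1}z_t$ and $\Theta_t=\Theta_{t-1}+\hat\theta_t$.

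At the end of the epoch, compute
$$L=\min_i\sum_{t\le n}S_t^i,\qquad U=h(\Theta_n).$$
Output $\mathcal H_{\mathsf F}$ if $L>\sqrt{2n\ell_a}$. Otherwise, output $\mathcal H_{\mathsf I}$ if $U<-\mathscr B_n(\kappa,\ell_a)$. If neither holds, begin the next epoch.

The statistics $L$ and $U$ bracket $n\Gamma$ up to noise, and their difference is controlled by the regret of the two players.

**Lemma 7.** *Fix the design, an epoch and $u>0$. Each of*
$$L\le n\Gamma+\sqrt{2nu},\qquad U\ge n\Gamma-\mathscr B_n(\rho^2,u)\tag4$$
*holds with probability at least $1-e^{-u}$. With probability at least $1-4e^{-u}$,*
$$U-L\le C\left(w\sqrt{n+d\log d}+\sqrt{n\log(2m)}+\mathscr B_n(\rho^2,u)\right).\tag5$$

Reliability follows from (4) with $u=\ell_a$, because $\rho^2\le\kappa$ always holds. Inequality (5) controls the stopping time. Both lemmas and the next theorem are proved in §C.

**Theorem 8.** *On every convex compact domain, PDT is reliable. Let*
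$$T=\frac{dD+\log m+\sigma\ell}{\Gamma^2},\qquad\sigma=\begin{cases}1&\text{if }\Gamma>0,\\ \kappa&\text{if }\Gamma<0.\end{cases}$$
*Then $\mathbb E[\tau]\le CT$, and for every $\eta\in(0,1/2]$,*
$$\mathbb P\left(\tau>CT+\frac{C\kappa\log(1/\eta)}{\Gamma^2}\right)\le\eta.$$
*The test makes at most $\tau+C9^kd^2\log(2d)$ oracle calls, and runs in time polynomial in $(d,m,\tau,9^k)$.*

**Implications.** Taking $k$ of order $\log(2d)$ gives polynomial time, and the mean bound on feasible instances does not depend on $k$. Taking $k=d$ gives $\kappa=6d$, which improves (1) under both hypotheses. It also gives the tail scale $d/\Gamma^2$ of the tempered test of Gangrade et al., with $d^3$ reduced to $dD\le d^2$.

If a design with $\rho^2=4d$ is available, as for the ball or the simplex, it can replace Lemma 6. We then have $\kappa=4d$ in polynomial time.

## 4 Instance-wise and Minimax Lower Bounds

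The results of this section are proved in §D. The first is a standard change of measure, and explains the form of $H_A$.

**Proposition 9.** *Let $\zeta_t=\gamma_t\mathbf 1$ for independent standard Gaussians $\gamma_t$. Suppose a test is reliable for every real matrix $A$, as LVT is. Then on every infeasible instance, $\mathbb E[\tau]\ge2H_A\,\mathrm{kl}(1-\delta,\delta)$. The same holds when $\Gamma>0$, provided some coordinate equals $1$ throughout $\mathcal X$.*

This noise satisfies Assumption 2 for every $m$, and is the usual Gaussian model for $m=1$.

Our remaining bounds use only *standard* instances, which have $\|x\|\le1$, $\|A^i\|\le1$ and independent $\mathcal N(0,I_m)$ noise. The main construction attaches a hidden spike to a small ball. Few oracle calls are unlikely to find the spike, and samples from the ball say little about the score at its tip.

**Theorem 10.** *Let $\delta\le1/8$, $0<\varepsilon\le1/16$, $Q\ge1$ and $\log(256Q)\le(d-1)/512$. Suppose an oracle test is reliable on convex standard instances, and makes at most $Q$ calls in expectation on those with $|\Gamma|\ge\varepsilon$. Then, over convex standard instances,*
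$$\sup_{\Gamma\ge\varepsilon}\mathbb E[\tau]\ge c\,\frac{d^2+\log(m/\delta)}{\varepsilon^2},\qquad\sup_{\Gamma\le-\varepsilon}\mathbb E[\tau]\ge\frac c{\varepsilon^2}\left(d^2+\log m+\frac{d^2\log(1/\delta)}{\log(256Q)}\right).$$
*If also $Q\ge C(d^2\log(3m/\delta)/\varepsilon^2)^4$, then PDT with $k=\lfloor\frac14\log_9Q\rfloor$ meets this budget and attains both bounds up to constants.*

In particular, polynomially many oracle calls cannot deliver (1) on infeasible instances. For $\delta=e^{-d}$ and fixed $m$ and $\varepsilon$, they force $\Omega(d^3/\log d)$ samples, whereas (1) is $\widetilde O(d^2)$.

Finally, the additive $\log m$ in Theorem 8 requires convexity.

**Proposition 11.** *Let $\mathcal X=\{e_1,\dots,e_d\}$, $\delta\le1/8$ and $0<\varepsilon\le d^{-1/2}$. Every reliable test has $\mathbb E[\tau]\ge d\log(1+m/4)/(8\varepsilon^2)$ on some standard instance with $\Gamma=-\varepsilon$.*

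## 5 Discussion

Separating the evidence for a decision from the search for that evidence improves both the sample cost and the running time of feasibility testing. Some questions remain. We do not show that the search term in Theorem 4 is optimal on each instance, or that its localisation can be achieved in polynomial time. Theorem 10 concerns oracle tests only. Our constants are not optimised, and we have not evaluated either test empirically.

## A Auxiliary Tools

*Proof of Lemma 3.* The whitened error of row $i$ is $\psi=W^{-1/2}\sum_tx_t\zeta_t^i$. Since the list is fixed, successive conditioning gives $\mathbb Ee^{v^\top\psi}\le e^{\|v\|^2/2}$ for every $v$. Chernoff's bound gives the first two claims. Averaging over $v\sim\mathcal N(0,I/2)$ gives $\mathbb Ee^{\|\psi\|^2/4}\le2^{d/2}$, and Markov's inequality gives the third. ∎

**Lemma 12.** *If $1\le T\le Cd^2\ell\log(3m)/\Gamma^2$ and $2^a=yT$ with $y\ge1$, then $\ell_a\le C'\ell(1+\log y)$, where $C'$ depends only on $C$.*

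*Proof.* We have $a\le(1+\log_2T)(1+\log_2y)$. The bound on $T$ and the definition of $\Lambda$ give $\log(1+\log_2T)=O(\ell)$. Substitute these into $\ell_a=\log(2/\delta)+2\log a$. ∎

**Lemma 13.** *Suppose $\mathbb Ee^{sY}\le e^{|s|+s^2/2}$ for all $s$. If $\varphi:\mathbb R\to[0,\infty)$ is convex with $\varphi(0)=0$, and $\gamma\sim\mathcal N(0,1)$, then*
$$\mathbb E[\varphi(Y)e^{|Y|}]\le\mathbb E\varphi(100\gamma).$$

*Proof.* Such a $\varphi$ is a nonnegative mixture of the functions $(\pm y-b)_+$ with $b\ge0$. By symmetry it suffices to treat $(y-b)_+$. Using $(y-b)_+\le e^{s(y-b)}/(es)$ with $s=(1+b)/2$,
$$\mathbb E[(Y-b)_+e^{|Y|}]\le\frac1s\,e^{1/2+2s-sb+s^2/2}\le2e^{13/8+3b/4-3b^2/8}\le18e^{-b^2/8}.$$
On the other hand, $(x+b/100)^2/2\le x^2+b^2/10^4$, so
$$\mathbb E(100\gamma-b)_+=\frac{100}{\sqrt{2\pi}}\int_0^\infty xe^{-(x+b/100)^2/2}\,dx\ge\frac{50}{\sqrt{2\pi}}e^{-b^2/10^4}.$$
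Since $50/\sqrt{2\pi}>19$, the claim follows. ∎

## B Analysis of LVT

*Proof of Theorem 4.* Reliability was shown in §3.3.1. Let $T$ be the expression in parentheses in the theorem. We first analyse an attempt without its sample cap.

*Accuracy.* Split $x=y_j+(x-y_j)$. By (2) and Lemma 3, each part contributes an error of at most $r_j/2$ in every row, except with total conditional probability $3me^{-u_j}=1/(16j^2)$. So with probability at least $7/8$, every executed phase satisfies
$$\max_{x\in\mathcal Z_{j-1}}\|(\hat A_j-A)x\|_\infty\le r_j.\tag6$$
Assume (6) from now on. Points of $\mathcal Z_j$ then have $f\ge-4r_j$. Together with $\mathcal Z_0=\mathcal X_4$, this gives $\mathcal Z_{j-1}\subset\mathcal X_{8r_j}$.

*Number of phases.* Let $J$ be the first index with $4r_J<|\Gamma|$, so that $8r_J\ge|\Gamma|$. If $\Gamma>0$, a maximiser of $f$ is never removed, and it passes step 2 by phase $J$. If $\Gamma<0$, no point passes step 2, and all points are removed by phase $J$. The attempt therefore reaches the correct verification within $J$ phases.

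*Cost of localisation.* To meet (2), take $\lceil8u_j/r_j^2\rceil$ copies of $y_j$, and round a design that nearly attains $d_A(8r_j)$. Phase $j$ thus uses at most
$$C\left(\frac{u_j+d_A(8r_j)(d+u_j)}{r_j^2}+d^2\right)$$
samples. Since $u_j\le C(\log m+\Lambda)$ for $j\le J$, the total is at most $CT$.

*Verification F.* By (6), $f(\hat x)\ge2r_j$. A union bound over the rows shows that verification succeeds with probability at least $7/8$. As $r_j\ge|\Gamma|/8$, it uses at most $C(T+H_A\ell_a)$ samples.

*Verification I.* By (6), every $x$ satisfies $(Ax)^{i(x)}<-2r(x)$ and $|f(x)|\le8r(x)$. By the second inequality, rounding a design that nearly attains $H_A$ meets (3) with $C(H_A\ell_a+d^2)$ additional samples.

The new Gram matrix dominates that of each phase, so it satisfies (2) for every executed $j$. With probability at least $7/8$, the new estimate therefore satisfies all the inequalities (6). In that case $(\hat Ax)^{i(x)}<-r(x)$ for all $x$, and the test stops.

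*Conclusion.* With conditional probability at least $3/4$, attempt $a$ decides within $C(T+H_A\ell_a)$ samples. The worst-case bounds on $G_A$ and $H_A$ show that Lemma 12 applies to $T$. Since $H_A\ell\le T$, the cost is at most $CT(1+\log y)$ when $2^a=yT\ge T$. This is within the cap once $y$ exceeds a universal constant. If $a_0$ is the first such attempt, then
$$\mathbb E[\tau]\le2^{a_0+1}+\sum_{a>a_0}2^a4^{-(a-a_0)}\le CT.\qquad∎$$

*Proof of Corollary 5.* Appending a constant coordinate and halving the scores change only constants. The minimax theorem gives $\Gamma=\mu-\pi^{*\top}\alpha$. With $x^*=A^\top\pi^*/\mu$,
$$f(x)\le\pi^{*\top}(Ax-\alpha)=\Gamma-\mu(1-x^\top x^*)\le\Gamma-\tfrac\mu2\|x-x^*\|^2.$$
So $\mathcal X_r$ has squared diameter at most $16r/\mu$ when $r\ge|\Gamma|$. The uniform design on $\{\pm e_i\}$ gives $d_A(r)\le16dr/\mu$, and hence $G_A\le32d/(\mu|\Gamma|)$.

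If $\Gamma<0$, mix this design equally with a point mass at $x^*$. The augmented action $x$ then has squared $V^{-1}$-norm at most $4+4d\|x-x^*\|^2\le4+8d|f(x)|/\mu$. Hence $H_A\le4/\Gamma^2+8d/(\mu|\Gamma|)$. Substitute these bounds in Theorem 4, and use $\mu\le1$. ∎

## C Analysis of PDT

### C.1 Constructing the Design

*Proof of Lemma 6.* We initialise as in Kumar and Yıldırım (2005). For $i=1,\dots,d$, pick $v_i\ne0$ orthogonal to $z_1,\dots,z_{i-1}$. Use two calls to find $z_i$ maximising $|v_i^\top x|$ over $\mathcal X$, and scale $v_i$ so that the maximum is $1$.

Let $\Phi$ have rows $v_i^\top$. The matrix $\Phi[z_1\cdots z_d]$ is triangular with diagonal entries $\pm1$. So the uniform design on the $z_i$ has $\det(\Phi V\Phi^\top)=d^{-d}$. Every design has $\operatorname{tr}(\Phi V\Phi^\top)\le d$, and hence $\det(\Phi V\Phi^\top)\le1$.

*Sweeps.* Split the coordinates into $\lceil d/k\rceil$ blocks of size at most $k$. A sweep inspects:

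- the support of the current design;
- $\mathsf O(V^{-1/2}v)$, for each block of size $b$ and each nonzero integer vector $v$ supported on it with $\|v\|\le1.5\sqrt b$;
- $\mathsf O(\pm V^{-1/2}g)$, for $5d$ new standard Gaussian vectors $g$.

The unit cubes centred at these integer vectors lie in a ball of radius $2\sqrt b$. So each block has at most $(8\pi e)^{b/2}\le9^k$ of them.

Call $x$ *long* if $\|x\|_{V^{-1}}^2>4d$. If the sweep finds no long point, return the design. Otherwise, mix in a long point with weight $1/(2d)$ and sweep again. This multiplies $\det V$ by at least $(1-\frac1{2d})^d\cdot3\ge3/2$. There are thus at most $1+2.5d\log d\le3d^2$ sweeps, which gives the bound on calls.

*Claim 1.* At termination no support point is long. For a unit vector $y$ in a block, rounding $\sqrt b\,y$ gives a listed vector within angle $\pi/6$ of $y$. No oracle answer is long, so $v^\top V^{-1/2}x\le2\sqrt d\,\|v\|$ for all listed $v$ and all $x\in\mathcal X$. Each block of $V^{-1/2}x$ therefore has squared norm at most $16d/3$, and $\rho^2\le\kappa$.

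Cauchy–Schwarz gives $w^2\le\kappa d$. The Gaussian maximal inequality over the extreme points gives $w^2\le2\kappa\log(2K)$.

*Claim 2.* Call $V$ *bad* if, with probability above $1/2$ over $g$, one of $\mathsf O(\pm V^{-1/2}g)$ is long. A bad $V$ is returned with probability at most $3d^22^{-5d}\le e^{-d}$.

Suppose $V$ is not bad. Let $N(g)=\max_x|g^\top V^{-1/2}x|$, and let $N'(g)$ be the same supremum over extreme points that are not long. As above, $\mathbb EN'\le2\sqrt{dD}$. Maximisers in Gaussian directions are almost surely unique, and hence extreme, so $\mathbb P(N=N')\ge1/2$. With $b=8\sqrt{dD}$, Markov's inequality gives $\mathbb P(N\le b)\ge1/4$.

Let $R=\max_x\|x\|_{V^{-1}}$. Since $N$ dominates the modulus of a $\mathcal N(0,R^2)$ variable, $1/4\le b/R$. Since $N$ is $R$-Lipschitz, the Gaussian Poincaré inequality gives $(w-b)_+^2/4\le\operatorname{Var}N\le R^2$. Hence $w\le b+2R\le9b$. ∎

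The same domination gives $w\ge R\sqrt{2/\pi}$ for every design. Therefore
$$\rho^2\le4d+2w^2.\tag7$$

### C.2 Proof of Lemma 7

Let $\mathcal F_{t-1}$ contain everything before step $t$ of the epoch.

**Step 1: linear estimates.** Let $v_t$ be $\mathcal F_{t-1}$-measurable with $\|v_t\|_{V^{-1}}\le\rho$. We claim that, with probability at least $1-e^{-u}$,
$$\sum_tv_t^\top(\hat\theta_t-A^\top\pi_t)\le\mathscr B_n(\rho^2,u).\tag8$$
Put $q=v_t^\top V^{-1}z_t$ and $b=\pi_t^\top Az_t\in[-1,1]$. Given $\mathcal F_{t-1}$, we have $|q|\le2\sqrt d\,\rho\le\rho^2$, $\mathbb Eq^2\le\rho^2$ and $\mathbb E[qb]=v_t^\top A^\top\pi_t$.

For $0<s\le\rho^{-2}$, use $e^y\le1+y+y^2$ for $y\le3/2$ to get
$$\mathbb E[e^{sqY_t}\mid\mathcal F_{t-1}]\le\mathbb Ee^{sqb+s^2q^2/2}\le\exp(sv_t^\top A^\top\pi_t+3s^2\rho^2).$$
So the sum in (8) exceeds $u/s+3s\rho^2n$ with probability at most $e^{-u}$. Choosing $s=\min\{\rho^{-2},\sqrt{u/(3\rho^2n)}\}$ proves (8).

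**Step 2: the certificates.** Since $\mathcal X$ is convex, the minimax theorem gives a probability vector $\pi^*$ with $\pi^{*\top}Ax\le\Gamma$ on $\mathcal X$. Then $L\le\sum_t\pi^{*\top}S_t\le n\Gamma+\sum_t\pi^{*\top}\zeta_t$, which yields the first part of (4).

If $x^*$ maximises $f$, then $U\ge x^{*\top}\Theta_n$ and $\pi_t^\top Ax^*\ge\Gamma$. Applying (8) with $v_t=-x^*$ yields the second part.

**Step 3: regret of the action player.** Define the convex function $F_t(\theta)=\mathbb Eh(\theta+P_t)$, where $P_0$ has $n$ summands. Then $F_n=h$, and
$$F_{t-1}(\theta)=\mathbb E_{\gamma,z}F_t(\theta+100\gamma V^{-1}z).$$
The point $\bar x_t=\mathbb E[x_t\mid\mathcal F_{t-1}]\in\mathcal X$ is a subgradient of $F_t$ at $\Theta_{t-1}$. Hence
$$\Delta_t(v)=F_t(\Theta_{t-1}+v)-F_t(\Theta_{t-1})-\bar x_t^\top v$$
is convex, nonnegative and zero at the origin. For $z$ in the support of $\lambda$, it also satisfies $\Delta_t(yV^{-1}z)\le2\rho^2|y|$.

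Set $\Psi_t=F_t(\Theta_t)-\sum_{j\le t}\bar x_j^\top\hat\theta_j$. Because $\gamma$ is centred,
$$\Psi_t-\Psi_{t-1}=\Delta_t(\hat\theta_t)-\mathbb E_{\gamma,z}\Delta_t(100\gamma V^{-1}z).$$
Let $s=1/(2\rho^2)$. Use $e^y\le1+ye^y$, and apply Lemma 13 conditionally on $\mathcal F_{t-1}$ and $z_t$, with $\varphi(y)=\Delta_t(yV^{-1}z_t)$. This gives
$$\mathbb E[e^{s\Delta_t(\hat\theta_t)}\mid\mathcal F_{t-1}]\le1+s\,\mathbb E[\Delta_t(\hat\theta_t)e^{|Y_t|}\mid\mathcal F_{t-1}]\le\exp\left(s\,\mathbb E_{\gamma,z}\Delta_t(100\gamma V^{-1}z)\right).$$
So $e^{s\Psi_t}$ is a supermartingale. With probability at least $1-e^{-u}$,
$$U\le\sum_t\bar x_t^\top\hat\theta_t+F_0(0)+2\rho^2u.\tag9$$

To bound $F_0(0)$, we use the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1). For independent positive semidefinite $d\times d$ matrices $X_j$ of norm at most $b$, it states that
$$\mathbb E\Big\|\sum_jX_j\Big\|\le(e-1)\Big\|\sum_j\mathbb EX_j\Big\|+b\log d.$$
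Thus $\nu=\|\sum_{j\le n}V^{-1/2}z_j'z_j'^\top V^{-1/2}\|$ has mean at most $2n+4d\log d$. Given the $z_j'$, the vector $P_0$ is centred Gaussian with covariance at most $10^4\nu V^{-1}$. Adding independent centred noise can only increase the mean of the convex function $h$. Therefore
$$F_0(0)\le100\,w\,\mathbb E\sqrt\nu\le100\,w\sqrt{2n+4d\log d}.\tag{10}$$

**Step 4: regret of the constraint player.** Let $Z_t=\frac1m\sum_i\exp(-\beta\sum_{j\le t}S_j^i)$. For $s\ge\beta$, Jensen's inequality gives
$$(Z_t/Z_{t-1})^{s/\beta}\le\sum_i\pi_t^ie^{-sS_t^i}.$$
Given $\mathcal F_{t-1}$ and $x_t$, the right side has mean at most $\exp(s^2-s\pi_t^\top Ax_t)$, by Assumption 2 and Hoeffding's lemma. Hence $Z_t^{s/\beta}\exp(s\sum_{j\le t}\pi_j^\top Ax_j-s^2t)$ is a supermartingale starting at $1$.

Now use $\log Z_n\ge-\beta L-\log m$, and take $s=\max\{\beta,\sqrt{u/n}\}$. With probability at least $1-e^{-u}$,
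$$\sum_t\pi_t^\top Ax_t\le L+\frac{\log m}\beta+sn+\frac us\le L+2\sqrt{n\log(2m)}+2\sqrt{nu}.\tag{11}$$

**Step 5: the gap.** By the Azuma–Hoeffding inequality, $\sum_t\pi_t^\top A(\bar x_t-x_t)\le\sqrt{2nu}$ with probability at least $1-e^{-u}$. Combining this with (9), (10), (11), and (8) for $v_t=\bar x_t$, proves (5). ∎

### C.3 Proof of Theorem 8

Reliability was shown in §3.4. An epoch uses $2n$ samples and $n+1$ calls, so the computational claims follow from Lemma 6 and the description of the algorithm.

Since the extreme points span $\mathbb R^d$, we have $K\ge d$ and $D\ge\max\{1,\log d\}$. Fix the design and $u>0$. Consider the first epoch with
$$n\ge C\left(T+\frac{w^2+\rho^2u}{\Gamma^2}\right),$$
for a sufficiently large $C$. As $|\Gamma|\le1$, the error terms in (4) and (5) total at most $n|\Gamma|/2$. So with probability at least $1-5e^{-u}$, we have $L\ge n\Gamma/2$ if $\Gamma>0$, and $U\le-n|\Gamma|/2$ if $\Gamma<0$.

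By Lemma 12 and $\sigma\ell/\Gamma^2\le T$, the ratio $n\Gamma^2/(\sigma\ell_a)$ exceeds any prescribed constant once $C$ is large. The relevant stopping boundary is then at most $n|\Gamma|/4$ in magnitude, so the test stops. At most $4n$ samples have been used by then. Therefore
$$\mathbb P\left(\tau>C\Big(T+\frac{w^2+\rho^2u}{\Gamma^2}\Big)\ \Big|\ \lambda\right)\le5e^{-u}.\tag{12}$$

*Mean.* Integrating (12) and using (7) gives $\mathbb E[\tau\mid\lambda]\le C(T+w^2/\Gamma^2)$. By Lemma 6, $\mathbb Ew^2\le CdD+e^{-d}\kappa D\le C'dD$. Hence $\mathbb E[\tau]\le CT$.

*Tail.* Take $u=\log(10/\eta)$ in (12), and use $\rho^2\le\kappa$. If $\eta\ge2e^{-d}$, then $w^2\le CdD$ except with probability $\eta/2$. If $\eta<2e^{-d}$, then $w^2\le\kappa d\le\kappa\log(2/\eta)$ always. Both cases give the claim. ∎

## D Proofs of the Lower Bounds

We may assume that the relevant expected stopping times are finite. We use the standard consequence of the chain rule and data processing (Kaufmann et al., 2016, Lemma 1). For two instances on one domain with $\mathcal N(0,I_m)$ noise, and an event $E$ determined when the test stops,
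$$\tfrac12\,\mathbb E_A\sum_{t\le\tau}\|(A-B)x_t\|^2\ge\mathrm{kl}(\mathbb P_A(E),\mathbb P_B(E)).\tag{13}$$
For noise $\gamma_t\mathbf 1$ and $B=A+\mathbf 1v^\top$, the summand is $(v^\top x_t)^2$ instead.

### D.1 Proof of Proposition 9

Suppose $\Gamma<0$, and let $\bar V=\mathbb E[\sum_{t\le\tau}x_tx_t^\top]/\mathbb E[\tau]$. Take $s\in(0,1)$ and any design matrix $V_0$. Then $V=(1-s)\bar V+sV_0$ is a design matrix, so some $x$ has $\|x\|_{V^{-1}}^2\ge H_Af(x)^2$.

With $v=-f(x)V^{-1}x/\|x\|_{V^{-1}}^2$, the point $x$ is feasible for $A+\mathbf 1v^\top$. By (13),
$$\mathrm{kl}(1-\delta,\delta)\le\tfrac12\mathbb E[\tau]\,\|v\|_{\bar V}^2\le\frac{\mathbb E[\tau]}{2(1-s)H_A}.$$
Let $s\to0$. If instead $\Gamma>0$, use the constant coordinate to lower every score by $\Gamma+s$, apply (13), and let $s\to0$. ∎

### D.2 A Hidden Violated Constraint

Consider $n$ independent Gaussian vectors in $\mathbb R^m$ with identity covariance and a common mean. Under one law the mean is $\varepsilon\mathbf 1$. Under the other, a uniformly random coordinate of this mean is changed to $-\varepsilon$. The $\chi^2$-divergence of the second law from the first is $(e^{4n\varepsilon^2}-1)/m$. For
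$$n=\left\lfloor\frac{\log(1+m/4)}{4\varepsilon^2}\right\rfloor,$$
their total variation distance is therefore at most $1/4$.

Suppose a sequential procedure distinguishes the two laws with errors at most $1/8$. Under either law, it stops within $n$ observations with probability at most $1/8+1/8+1/4=1/2$. Its expected number of observations is thus at least
$$\frac{\log(1+m/4)}{8\varepsilon^2}.\tag{14}$$

*Proof of Proposition 11.* In each column of $A$, independently place $-\varepsilon$ in a uniformly random row, and $\varepsilon$ elsewhere. Then $\Gamma=-\varepsilon$. Replacing column $j$ by $\varepsilon\mathbf 1$ makes the instance feasible. Conditionally on the other columns, (14) therefore applies to the plays of $e_j$. Sum over $j$, and choose a realisation of $A$ whose cost is at least the average. ∎

### D.3 Proof of Theorem 10

**Instances.** Let $p=d-1$ and $r^2=8\log(256Q)/p$, so that $r\le1/8$. For $\xi\in\mathbb R^p$, define
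$$\mathcal K=\{\tfrac12(1,y):\|y\|\le r\},\qquad\mathcal K_\xi=\operatorname{conv}\left(\mathcal K\cup\{\tfrac12(1,\xi)\}\right).$$
Let $A_\xi$ have first row $2\varepsilon(-2,6\xi)$ and all other rows $(2\varepsilon,0)$. At $\frac12(1,y)$, the first mean score is $\varepsilon(-2+6\xi^\top y)$ and the others equal $\varepsilon$.

Draw $\xi\sim\mathcal N(0,I/p)$, and call it *typical* if $1/2\le\|\xi\|^2\le3/2$. By Chebyshev's inequality, this has probability at least $1-8/p\ge15/16$. For typical $\xi$:

- $(\mathcal K,A_\xi)$ is standard with $\Gamma\le-\varepsilon$, and we denote its law by $\mathbb P_\xi$;
- $(\mathcal K_\xi,A_\xi)$ is standard with $\Gamma\ge\varepsilon$, and we denote its law by $\mathbb P_\xi^+$.

The instance $(\mathcal K,A_0)$ is also standard, with $\Gamma=-2\varepsilon$.

A query $(\theta_0,\theta)$ *hits* if $\theta^\top\xi>r\|\theta\|$. On any other query, a maximiser over $\mathcal K$ also maximises over $\mathcal K_\xi$, and we let both oracles return it. The two runs can then be coupled to agree until the first hit.

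**The term $d^2$.** Let $n=\lfloor p^2/(2304\varepsilon^2)\rfloor$. Run the test on $(\mathcal K,A_\xi)$ with $\xi$ random, and truncate it before it exceeds $n$ samples or $16Q$ calls. This run is well defined even for atypical $\xi$, by absolute continuity with respect to the run at $\xi=0$.

The oracle for $\mathcal K$ carries no information about $\xi$. Given the truncated transcript and the tester's randomness, $\xi$ is therefore Gaussian, with some mean $\bar\xi$ and covariance
$$\Sigma=\Big(pI+36\varepsilon^2\sum_ty_ty_t^\top\Big)^{-1}\preceq I/p.$$
The law of total variance and $1/p-1/(p+s)\le s/p^2$ give
$$\mathbb E\|\bar\xi\|^2=\mathbb E\operatorname{tr}(I/p-\Sigma)\le36\varepsilon^2r^2n/p^2\le r^2/64.$$
So $\|\bar\xi\|>r/2$ has probability at most $1/16$. Otherwise, each query in the transcript hits with conditional probability at most $e^{-pr^2/8}=1/(256Q)$. A hit thus has overall probability at most $1/8$, and probability at most $2/15$ for some typical $\xi$.

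Fix that $\xi$. On the event that the test stops before truncation without a hit, the coupled runs give the same decision. This decision is wrong for one of them, so the event has probability at most $2\delta\le1/4$. Exceeding $16Q$ calls has probability at most $1/16$ in either run. Under both $\mathbb P_\xi$ and $\mathbb P^+_\xi$,
$$\mathbb P(\tau\le n)\le\tfrac14+\tfrac2{15}+\tfrac1{16}<\tfrac12.$$
Both instances therefore have $\mathbb E[\tau]\ge p^2/(4608\varepsilon^2)$.

**The confidence term under infeasibility.** Let $E_\xi$ be the event that the test outputs $\mathcal H_{\mathsf I}$ and no query hits $\xi$. For typical $\xi$, the coupling gives $\mathbb P_\xi(E_\xi)=\mathbb P_\xi^+(E_\xi)\le\delta$. By (13) and $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$,
$$18\varepsilon^2\,\mathbb E_0\sum_{t\le\tau}(\xi^\top y_t)^2\ge\mathbb P_0(E_\xi)\log(1/\delta)-\log2.\tag{15}$$

The run under $\mathbb P_0$ is independent of $\xi$, so it hits with average probability at most $Qe^{-pr^2/2}\le1/256$. The integral of $\mathbb P_0(E_\xi)$ over typical $\xi$ is thus at least $15/16-1/8-1/256>0.8$. Integrate (15) over typical $\xi$, and use $\mathbb E_\xi(\xi^\top y)^2\le r^2/p$. This gives
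$$\frac{18\varepsilon^2r^2}p\,\mathbb E_0[\tau]\ge0.4\log\frac1\delta,\qquad\text{that is,}\qquad\mathbb E_0[\tau]\ge\frac{p^2\log(1/\delta)}{360\,\varepsilon^2\log(256Q)}.$$

**The remaining terms.** On $\mathcal K$, let every row equal $(2\varepsilon,0)$, and compare this with the instances in which one row is negated. Bound (14) gives $c\log m/\varepsilon^2$ under each hypothesis. Inequality (13) gives $\mathrm{kl}(1-\delta,\delta)/(2\varepsilon^2)\ge c\log(1/\delta)/\varepsilon^2$ on the feasible instance. Since the largest of three terms is at least their average, both lower bounds follow.

**Attainment.** Put $B=d^2\log(3m/\delta)/\varepsilon^2$, and suppose $Q\ge CB^4$ for a large $C$. The stated $k$ lies in $\{1,\dots,d\}$ and is of order $\log Q$. When $|\Gamma|\ge\varepsilon$, Theorem 8 bounds the expected number of calls by $O(B^2Q^{1/4})$, which is at most $Q$. Moreover $\Lambda=O(k)$ and $\kappa\le12d^2/k$, so $\sigma\Lambda=O(d^2)$. The mean bounds of Theorem 8 then match the two lower bounds up to constants. ∎
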